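\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}_{\mathcal R}}
\newcommand{\ER}{\mathbb{E}_{\mathcal R}}
\newcommand{\PC}{\mathbb{P}_{\mathrm{CR}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf A Sharp Tail Bound for Rejective Assignment and Exact Inference for Fuzzy Difference-in-Differences with Binary Outcome Changes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
I study how far design-based inference for fuzzy difference-in-differences can be made exact when assignment probabilities are unequal and unknown. Under rejective assignment, the number of assigned units in a fixed group has tails no larger than those of the noncentral hypergeometric law with the same mean, at every integer at distance at least one from the mean. This extends Hoeffding's theorem for independent trials, and the distance cannot be reduced. With binary outcome changes and design-based parallel trends, Fisher's equal-tailed test of no effect on any complier is therefore valid in every finite population at levels up to $1/3$. The one-sided test at level $\alpha\le1/6$ has worst-case size exactly $-\log(1-\alpha)$. At these levels I also obtain the exact worst-case $p$-value under bounded contamination, and finite-sample bounds for the realized effect on assigned compliers. Examples show that the conclusion fails once outcome changes take three values: at any nominal level, the permutation test can then have size arbitrarily close to $1/e$ or larger.
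\end{abstract}

\section{Introduction}\label{sec:intro}

In a fuzzy difference-in-differences (DiD) design, a policy shifts the take-up of a treatment without determining it \citep{dCDH2018}. The units are often a small and complete population, such as the states of a country. It is then natural to hold their potential outcomes fixed and to regard only the assignment of the policy as random. In an experiment, this view yields tests that are valid at every sample size, because the law of the assignment is known.

In a quasi-experiment that law is unknown. \citet{RR2026} model it as rejective sampling with arbitrary unit-level probabilities, and \citet{Picchetti2026} applies their model to fuzzy DiD. He shows that the bias of the Wald-DiD estimand is governed by two \emph{contamination} terms, which are rescaled covariances of the assignment probabilities with the changes in outcome and treatment that would occur without the policy. His Anderson--Rubin test and sensitivity analysis are asymptotic, and they require overlap, moment bounds and a nondegenerate variance. His Remark~4 names two obstacles to exact tests: the null is not sharp, and the assignment probabilities are unknown.

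I show that the second obstacle almost disappears for binary variables, and that it is real for variables with three values. The binary case is built into fuzzy DiD. Treatment changes are always binary under monotonicity in time, and outcome changes are binary whenever the outcome records that an event has occurred. The paper has four sets of results.

First, I find the least favorable design. Fix a group of units and let $X$ be the number of them that are assigned. Among all rejective designs with $\E X=\mu$, the probability that $X\ge k$ is largest when the odds of assignment are constant inside the group and constant outside it. This holds for every integer $k\ge\mu+1$, and the constant one cannot be lowered.

Second, I compute the worst-case $p$-value over all rejective designs that obey a bound on the contamination, whenever that $p$-value is at most $1/6$. It is a noncentral hypergeometric tail, with a correction at a single value of $X$. As a consequence, for binary outcome changes, Fisher's equal-tailed exact test of no effect keeps any level up to $1/3$ when complete randomization is weakened to rejective assignment with design-based parallel trends. No overlap condition is needed.

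Third, I derive finite-sample bounds for the number of assigned compliers and, with binary outcome changes, for their realized average effect. These allow heterogeneous effects and a weak first stage. The one-sided bounds from which they are built cannot be improved among monotone rules. For real-valued outcomes with a constant complier effect, I give an exact Anderson--Rubin set under a bound on the contamination of a dichotomized index. The tail bound also extends to any number of strata, with the constant one replaced by two, which is again sharp.

Fourth, I construct populations with outcome changes in $\{-1,0,1\}$ and no contamination in which permutation $p$-values are too small by an arbitrarily large factor. This happens even with equal arms and strong overlap.

\paragraph{Related literature}
The closest mathematical result is Theorem~4 of \citet{Hoeffding1956}: a sum of independent Bernoulli variables has tails no larger than the binomial with the same mean, at distance at least one from the mean. \citet{Gleser1975} refined it to a majorization result at distance two. \citet{Agnew1974} and \citet{MattnerTasto2015} worked out its consequences for Clopper--Pearson intervals. The exceptional count, the constant $-\log(1-\alpha)$ and the argument for two-sided validity in Section~\ref{sec:inference} all have counterparts in the latter paper. My proof begins with Hoeffding's device of varying two units at a time. Conditioning on the number assigned makes his explicit calculations unavailable, and I replace them with an inequality for the second orthogonal polynomial of a Bernoulli sum (Lemma~\ref{lem:quad}). For rejective sampling, \citet{BertailClemencon2016} give exponential tail inequalities. To my knowledge, the extremal law has not been identified before.

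In the sensitivity model of \citet[Chapter~4]{Rosenbaum2002}, the noncentral hypergeometric law arises from a bound on the odds ratio between \emph{every} two units; see \citet{ChiuKang2025} for larger tables. \citet{HasegawaSmall2017} used Hoeffding's theorem to replace the worst-case bound by an average in matched pairs, where assignments are independent across pairs. The results below make that replacement for unmatched and stratified comparisons. \citet{Sudijono2026} study the complementary question of the validity of Fisher randomization tests under a weak null when the design is known. Finally, I use the attributable effects of \citet{Rosenbaum2001}, as do \citet{RigdonHudgens2015}, and the test inversion of \citet{ImbensRosenbaum2005}.

Section~\ref{sec:setup} sets out the model and Section~\ref{sec:lf} states the tail bound. Section~\ref{sec:inference} treats testing, and Section~\ref{sec:sens} sensitivity analysis and strata. Section~\ref{sec:limits} gives the counterexamples and Section~\ref{sec:num} a numerical illustration. All proofs are in Appendix~\ref{app:proofs}.

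\section{Setup}\label{sec:setup}

\subsection{Potential outcomes and assignment}

The model is that of \citet{Picchetti2026}. There are $N$ units and two periods, $t\in\{0,1\}$. Unit $i$ has a binary baseline treatment $D_{i0}$, binary potential treatments $D_{i1}(z)$ under assignment $z\in\{0,1\}$, and potential outcomes $Y_{it}(d)$. All of these are fixed. Its potential changes are
\[
\Delta D_i(z)=D_{i1}(z)-D_{i0},\qquad \Delta Y_i(z)=Y_{i1}(D_{i1}(z))-Y_{i0}(D_{i0}).
\]

\begin{assumption}[Exclusion, no anticipation and monotonicity]\label{ass:model}
The analyst observes the assignment $Z_i$ and the changes $\Delta D_i=\Delta D_i(Z_i)$ and $\Delta Y_i=\Delta Y_i(Z_i)$. Moreover, $D_{i0}\le D_{i1}(0)\le D_{i1}(1)$ for all $i$.
\end{assumption}

The compliers $\cC$ are the units with $D_{i1}(0)<D_{i1}(1)$, and $\tau_{i1}=Y_{i1}(1)-Y_{i1}(0)$ is the effect of treatment in period $1$. Thus
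\begin{equation}\label{eq:types}
\Delta D_i(1)-\Delta D_i(0)=\one\{i\in\cC\},\qquad \Delta Y_i(1)-\Delta Y_i(0)=\one\{i\in\cC\}\tau_{i1}.
\end{equation}
The variable $\Delta D_i(0)$ is binary. It marks the switchers, who start treatment even without the policy.

\begin{assumption}[Rejective assignment]\label{ass:design}
The vector $(Z_1,\dots,Z_N)$ has the law of independent Bernoulli variables $(B_1,\dots,B_N)$ conditioned on $\sum_iB_i=N_1$, where $0<N_1<N$. Their parameters $p_i\in(0,1)$ are unknown and may depend on the potential outcomes and treatments.
\end{assumption}

Write $\PR$ and $\ER$ for probability and expectation under this design, and set $\pi_i=\PR(Z_i=1)$, $N_0=N-N_1$ and $\bar p=N_1/N$. The contamination of a fixed vector $W=(W_1,\dots,W_N)$ is
\[
K(W)=\frac{1}{\bar pN_0}\sum_{i=1}^N(\pi_i-\bar p)W_i .
\]
It equals the expected difference in the mean of $W$ between the two arms. Picchetti's contamination terms are $R_N=K(\Delta Y(0))$ and $F_N=K(\Delta D(0))$. I refer to $R_N=0$ as design-based parallel trends. Some results use a further restriction.

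\begin{assumption}[Binary outcome changes]\label{ass:binary}
$\Delta Y_i(z)\in\{0,1\}$ for all $i$ and $z$.
\end{assumption}

This holds for a binary outcome that cannot revert to zero, such as death or graduation. It also holds for any binary outcome in a population whose baseline outcomes are all zero.

\subsection{Counts and the reference distribution}

For a fixed binary vector $W$, let
\[
m=\sum_iW_i,\qquad X=\sum_iZ_iW_i,\qquad \ell=\max\{0,m-N_0\},\qquad u=\min\{m,N_1\}.
\]
The count $X$ takes the values $\ell,\dots,u$. A bound on the contamination of $W$ restricts only its mean:
\begin{equation}\label{eq:mean}
K(W)\le M\quad\Longleftrightarrow\quad \ER X\le\bar p\,(m+N_0M).
\end{equation}

In a \emph{two-weight design}, the odds $p_i/(1-p_i)$ equal some $\omega>0$ when $W_i=1$ and equal one when $W_i=0$. Then $X$ has Fisher's noncentral hypergeometric law,
\[
\PR(X=x)\propto\binom mx\binom{N-m}{N_1-x}\omega^x .
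\]
If $\ell<u$, its mean increases continuously from $\ell$ to $u$ with $\omega$. Let $H_\mu$ denote a variable with this law and mean $\mu$, and let $H_\ell=\ell$ and $H_u=u$. Because the likelihood ratio is monotone, $\Prob(H_\mu\ge k)$ is strictly increasing in $\mu$ for $\ell<k\le u$. Complete randomization corresponds to $\omega=1$ and $\mu=\bar pm$.

\section{The least favorable design}\label{sec:lf}

\begin{theorem}[Tail bound for rejective assignment]\label{thm:tail}
Suppose Assumption~\ref{ass:design} holds. Let $W$ be binary with $0<m<N$, and let $\mu=\ER X$.

(a) For all integers $k\ge\mu+1$ and $k'\le\mu-1$,
\[
\PR(X\ge k)\le\Prob(H_\mu\ge k),\qquad \PR(X\le k')\le\Prob(H_\mu\le k').
\]
The two-weight design with mean $\mu$ attains all these bounds.

(b) If $\ell<\mu<\ell+1$, the supremum of $\PR(X\ge\ell+1)$ over rejective designs with mean $\mu$ is $\mu-\ell$. When $u\ge\ell+2$, this exceeds $\Prob(H_\mu\ge\ell+1)$. Hence the constant one in part (a) cannot be lowered.
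\end{theorem}

Part (a) reduces a nuisance parameter of dimension $N-1$ to the single number that the contamination bound controls. The assignment probabilities may be arbitrarily close to zero or one, and may vary freely within both groups.

The following consequence shows that the integers not covered by part (a) are irrelevant at conventional levels, apart from the one in part (b).

\begin{corollary}[Tails near the mean]\label{cor:sixth}
If $k$ is an integer with $\ell+2\le k\le u$ and $k-1<\mu\le u$, then $\Prob(H_\mu\ge k)>1/6$.
\end{corollary}

\begin{remark}[Relation to Hoeffding's bound]
The variable $X-\ell$ is distributed as a sum of $u-\ell$ independent Bernoulli variables, so Hoeffding's theorem already bounds its tails by those of a binomial. That bound loses to first order. For $m=N_1=N/2$ and $K(W)=0$, the binomial has variance $N/8$, whereas $H_\mu$ has variance $N^2/\{16(N-1)\}$, about half as much.
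\end{remark}

\begin{remark}[The design assumption]
Fixing the number of assigned units is not enough. Suppose the units form $n$ pairs, each containing one unit with $W_i=1$, and independent fair coins assign one unit per pair. Then $K(W)=0$, but $X=n$ has probability $2^{-n}$, against the hypergeometric value $\binom{2n}{n}^{-1}$.
\end{remark}

\section{Inference}\label{sec:inference}

Consider the null hypothesis that $\tau_{i1}=0$ for every complier, together with the bound $R_N\le M$ for a given $M\ge0$. Under Assumptions~\ref{ass:model} and~\ref{ass:binary}, the observed changes then form a fixed binary vector $W=\Delta Y(0)$ with $K(W)\le M$. The null of no compliers with $F_N\le M$ has the same form, with $W=\Delta D(0)$, and does not need Assumption~\ref{ass:binary}. I therefore state the results for a generic binary $W$.

\paragraph{Test statistic}
Suppose $x$ assigned units and $c$ unassigned units have $W_i=1$, so that $m=x+c$. The worst-case $p$-value of this table is
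\[
Q_M(x,c)=\sup\bigl\{\PR(X\ge x):\text{ rejective designs with }K(W)\le M\bigr\}.
\]
Let $\mu_M=\min\{u,\bar p(m+N_0M)\}$ and define
\begin{equation}\label{eq:pvalue}
P_M(x,c)=\begin{cases}\min\{\mu_M-\ell,\,1\}&\text{if }x=\ell+1,\\[2pt] \Prob(H_{\mu_M}\ge x)&\text{otherwise.}\end{cases}
\end{equation}
The first case occurs only when $\min\{x,N_0-c\}=1$. In every other table, $P_0$ is the one-sided $p$-value of Fisher's exact test.

\begin{theorem}[Exact worst-case $p$-value]\label{thm:test}
Let $M\ge0$ and $0<\alpha\le1/6$.

(a) $P_M(x,c)\le Q_M(x,c)$, with equality whenever $P_M(x,c)\le1/6$.

(b) Under Assumption~\ref{ass:design}, if $W$ is binary and $K(W)\le M$, then $\PR\{P_M(X,m-X)\le\alpha\}\le\alpha$.

(c) If a test that rejects for $X\ge k$ has level $\alpha$ under every rejective design with $K(W)\le M$, then it rejects only when the test in (b) does.
\end{theorem}

\begin{corollary}[Fisher's test without complete randomization]\label{cor:fisher}
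Suppose Assumption~\ref{ass:design} holds, $W$ is binary and $K(W)=0$.

(a) For $\alpha\le1/6$, Fisher's upper-tail test at level $\alpha$ rejects with probability at most $\alpha$ unless its critical value is $\ell+1$. The supremum of its rejection probability over all $N$, $N_1$, $W$ and such designs is $-\log(1-\alpha)$.

(b) For $\alpha\le1/3$, the equal-tailed test, which rejects when either one-sided Fisher $p$-value is at most $\alpha/2$, rejects with probability at most $\alpha$.
\end{corollary}

For example, the uncorrected one-sided test at level $0.05$ has worst-case size $0.0513$. The equal-tailed test needs no correction.

\begin{remark}[Other tests]
For $\mu_M<u$, the two-weight design with mean $\mu_M$ belongs to the null. Any valid test based on $(Z,W)$, including a randomized one, must have level $\alpha$ under that design. By the Neyman--Pearson lemma, its power against two-weight laws with a larger $\omega$ is at most that of the upper-tail test for $H_{\mu_M}$, randomized at its boundary.
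\end{remark}

\section{Sensitivity analysis and stratified designs}\label{sec:sens}

\subsection{Bounded contamination}

Theorem~\ref{thm:test} gives an exact version of the breakdown value in Corollary~5 of \citet{Picchetti2026}. Suppose $x\ge\ell+2$, and let $\mu^\dagger$ solve $\Prob(H_{\mu^\dagger}\ge x)=\alpha$. Then the test rejects if and only if
\begin{equation}\label{eq:breakdown}
M\le M^\dagger=\frac{\mu^\dagger-\bar pm}{\bar pN_0}.
\end{equation}
The odds ratio $\omega^\dagger$ of $H_{\mu^\dagger}$ is the value at which Rosenbaum's sensitivity analysis of the table breaks down. His analysis excludes any design in which some two units have odds that differ by a factor above $\omega^\dagger$. The same rejection in fact survives arbitrarily large odds ratios, provided the contamination is at most $M^\dagger$.

To study the size of the effect, define
\[
\overline x_{M,\alpha}(c)=\max\{x\le N_1:P_M(x,c)>\alpha\},\qquad \underline x_{M,\alpha}(c)=N_1-\overline x_{M,\alpha}(N_0-c).
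\]
The maximum exists because $P_M(0,c)=1$. These functions predict the count in the assigned arm from the count in the unassigned arm.

\begin{theorem}[Optimal prediction bounds]\label{thm:pred}
Let $M\ge0$ and $0<\alpha\le1/6$.

(a) The function $\overline x_{M,\alpha}$ is nondecreasing, and $P_M(x,c)\le\alpha$ if and only if $x>\overline x_{M,\alpha}(c)$.

(b) Under Assumption~\ref{ass:design}, for binary $W$,
\begin{align*}
\PR\{X>\overline x_{M,\alpha}(m-X)\}&\le\alpha\quad\text{if }K(W)\le M,\\
\PR\{X<\underline x_{M,\alpha}(m-X)\}&\le\alpha\quad\text{if }K(W)\ge-M.
\end{align*}

(c) If a nondecreasing function $\tilde x$ satisfies $\PR\{X>\tilde x(m-X)\}\le\alpha$ for every binary $W$ and every rejective design with $K(W)\le M$, then $\tilde x\ge\overline x_{M,\alpha}$ everywhere.
\end{theorem}

The number of assigned compliers and the total effect on them are
\[
A_D=\sum_{i\in\cC}Z_i,\qquad A_Y=\sum_{i\in\cC}Z_i\tau_{i1}.
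\]
Picchetti's complier effect is $\beta_C=\ER A_Y/\ER A_D$. The next result concerns its realized counterpart $A_Y/A_D$, the average effect on the compliers who were in fact assigned. Let $T_{Y1}$ and $T_{Y0}$ be the totals of $\Delta Y_i$ among assigned and unassigned units, and define $T_{D1}$ and $T_{D0}$ likewise.

\begin{corollary}[Realized complier effect]\label{cor:complier}
Suppose Assumptions~\ref{ass:model}--\ref{ass:binary} hold, $|R_N|\le M_R$ and $|F_N|\le M_F$. For $\alpha_R,\alpha_F\in(0,1/6]$, let
\begin{align*}
I_Y&=\bigl[T_{Y1}-\overline x_{M_R,\alpha_R}(T_{Y0}),\ T_{Y1}-\underline x_{M_R,\alpha_R}(T_{Y0})\bigr],\\
I_D&=\bigl[T_{D1}-\overline x_{M_F,\alpha_F}(T_{D0}),\ T_{D1}-\underline x_{M_F,\alpha_F}(T_{D0})\bigr].
\end{align*}
Each endpoint of $I_Y$ fails to bound $A_Y$ with probability at most $\alpha_R$, and each endpoint of $I_D$ fails to bound $A_D$ with probability at most $\alpha_F$. With probability at least $1-2\alpha_R-2\alpha_F$, either $A_D=0$ or
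\[
A_Y/A_D\in\{r/f:\ r\in I_Y,\ f\in I_D,\ f\ge1\}.
\]
The statement about $I_D$ does not require Assumption~\ref{ass:binary}.
\end{corollary}

The corollary restricts neither the heterogeneity of effects nor the strength of the first stage. By Theorem~\ref{thm:pred}(a), the test of Section~\ref{sec:inference} rejects exactly when the lower endpoint of $I_Y$ is positive. That test is therefore also valid for the null that $\tau_{i1}\le0$ for every complier, which is not sharp.

Real-valued outcomes can be handled when the complier effect is constant. Let $\Gamma_i=\Delta Y_i(0)-\beta_C\Delta D_i(0)$ be Picchetti's contamination index. Fix $m$, for instance $m=\lfloor N/2\rfloor$, and break all ties by unit label. Let $W^\Gamma$ mark the $m$ units with the largest $\Gamma_i$, and let $X(b)$ be the number of assigned units among the $m$ with the largest $\Delta Y_i-b\,\Delta D_i$.

\begin{corollary}[Exact Anderson--Rubin set]\label{cor:ar}
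Suppose Assumptions~\ref{ass:model} and~\ref{ass:design} hold, $\cC$ is nonempty, $\tau_{i1}=\beta_C$ for all $i\in\cC$, and $|K(W^\Gamma)|\le M$. For $\alpha\le1/6$, the set
\[
\bigl\{b:\ \underline x_{M,\alpha}(m-X(b))\le X(b)\le\overline x_{M,\alpha}(m-X(b))\bigr\}
\]
contains $\beta_C$ with probability at least $1-2\alpha$.
\end{corollary}

The condition $K(W^\Gamma)=0$ is a quantile analogue of Picchetti's identifying condition $K(\Gamma)=0$. Neither implies the other.

\subsection{Stratified assignment}

\begin{assumption}[Stratified rejective assignment]\label{ass:strata}
The units form $G$ fixed strata. Assignments are independent across strata, and each stratum satisfies Assumption~\ref{ass:design} with its own number of assigned units.
\end{assumption}

The probabilities may be unequal and unknown within each stratum. Let $X_g$ be the count of a binary vector $W$ in stratum $g$. Let $H_{g,\mu_g}$ be independent noncentral hypergeometric variables with the margins of the strata and means $\mu_g$.

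\begin{theorem}[Stratified tail bound]\label{thm:strata}
Suppose Assumption~\ref{ass:strata} holds and $\ER X_g\le\mu_g$ for every $g$. For every integer $k\ge\sum_g\mu_g+2$,
\[
\PR\Bigl(\sum_gX_g\ge k\Bigr)\le\Prob\Bigl(\sum_gH_{g,\mu_g}\ge k\Bigr).
\]
The constant two cannot be replaced by a smaller constant that works for all $G$.
\end{theorem}

In particular, suppose the contamination is zero within each stratum. The exact Mantel--Haenszel test then keeps its level whenever its critical value is at least two above the null mean, which can be checked from the margins. The strata may be arbitrarily many and arbitrarily small.

\section{Outcome changes with three values}\label{sec:limits}

A binary outcome that can move in both directions has changes in $\{-1,0,1\}$. One can stratify on the baseline outcome and apply Theorem~\ref{thm:strata} conditionally on the numbers assigned, but this requires a contamination bound in each stratum. The next result shows that the single condition $R_N=0$ does not justify the permutation test.

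Suppose there are no effects, so that $\Delta Y_i(0)=\Delta Y_i(1)=y_i$. Let $\PC$ denote complete randomization, and let $\mathcal E$ be the set of assignments that maximize $\sum_iZ_iy_i$, or equivalently the reduced-form DiD estimate. On $\mathcal E$, the one-sided permutation $p$-value of that estimate is $\PC(\mathcal E)$.

\begin{theorem}[Failure with three values]\label{thm:three}
In each of the following cases there are rejective designs with $R_N=0$ and the stated properties.

(a) For every $\varepsilon>0$, there is a population with $y_i\in\{-1,0,1\}$ in which $\PC(\mathcal E)\le\varepsilon$ and $\PR(\mathcal E)\ge1/e-\varepsilon$.

(b) For every $C>0$, there is a population with $y_i\in\{-1,0,1\}$, $N_1=N_0$ and $3/8\le\pi_i\le3/4$ in which $\PR(\mathcal E)\ge C\,\PC(\mathcal E)$.

(c) Let $N\to\infty$ with $\bar p\neq1/2$ fixed and with the $y_i$ taking finitely many values, at least three, in fixed positive proportions. The $\pi_i$ can be kept away from zero and one while the one-sided permutation test based on $\sum_iZ_iy_i$ has limiting rejection probability above its level $\alpha$, for every $\alpha<1/2$.

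In (a) and (b), any test that has level $\alpha$ under the design, randomized or not, has average rejection probability at most $\alpha/\PR(\mathcal E)$ over the assignments in $\mathcal E$.
\end{theorem}

The last statement bounds what any choice of statistic can achieve. Take $\alpha=\PC(\mathcal E)$ in part (b). An analyst who knows that assignment was completely randomized can reject throughout $\mathcal E$. An analyst who knows only that the design is rejective with $R_N=0$ can reject on at most a fraction $1/C$ of it. For binary changes and $\alpha\le1/6$, by contrast, the upper-tail tests of the two analysts can disagree only at $X=\ell+1$.

\section{Numerical illustration}\label{sec:num}

Take a hypothetical population with $N_1=N_0=10$, in which an event occurs for eight assigned units and one unassigned unit. The reduced-form estimate is $0.7$ and its Neyman standard error is $1/6$. The asymptotic breakdown value for a $95\%$ confidence set is thus $0.7-1.96/6=0.373$. Table~\ref{tab:num} reports worst-case $p$-values, computed from the weights $\binom9x\binom{11}{10-x}\omega^x$.

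\begin{table}[ht]
\caption{\label{tab:num}Worst-case $p$-values for a table with $x=8$ and $c=1$.}
\begin{center}
\begin{tabular}{lcccc}
\hline\hline
Odds ratio $\omega$ & 1 & 2 & 2.1 & 4\\
\hline
Mean $\mu_M$ & 4.500 & 5.394 & 5.455 & 6.235\\
Contamination bound $M$ & 0 & 0.179 & 0.191 & 0.347\\
$P_M(8,1)=Q_M(8,1)$ & 0.003 & 0.023 & 0.026 & 0.110\\
\hline\hline
\end{tabular}
\end{center}
\end{table}

At one-sided level $0.025$, the exact breakdown value \eqref{eq:breakdown} lies between $0.178$ and $0.192$, about half the asymptotic one. The last column shows that the difference matters. Under the two-weight design with $\omega=4$ and no effects, the bound $M_R=0.35$ is correct. Yet the asymptotic $95\%$ sensitivity set excludes zero whenever $X\ge8$, which has probability $0.110$.

\section{Conclusion}

Under rejective assignment, the two-weight design maximizes the tails of a count at distance at least one from its mean. At conventional levels, a bound on one covariance therefore supports exact inference for the first stage of a fuzzy DiD, and for the reduced form when outcome changes are binary. With three values, permutation tests lose this protection. The results under heterogeneous effects concern the realized effect on assigned compliers. I have not determined sharp finite-sample confidence sets for $\beta_C$ or for the Wald-DiD design estimand in that case.

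\appendix
\section{Proofs}\label{app:proofs}

A \emph{Bernoulli sum} is a variable distributed as a finite sum of independent Bernoulli variables with parameters in $[0,1]$. Equivalently, its generating function is a polynomial with only real roots. I use three classical facts.

\begin{itemize}
\item[(F1)] The probabilities of a Bernoulli sum $V$ are log-concave and have no internal zeros, by Newton's inequalities. Every mode differs from $\E V$ by less than one \citep{Darroch1964}. Hence $\Prob(V=j)\ge\Prob(V=j+1)$ for all integers $j\ge\E V$.
\item[(F2)] If $\sum_ja_jz^j$ and $\sum_jb_jz^j$ have nonnegative coefficients and only real roots, then $\sum_ja_jb_jz^j$ has only real roots or vanishes identically \citep{Malo1895}.
\item[(F3)] Every $\pi\in(0,1)^N$ with $\sum_i\pi_i=N_1$ is the vector of marginals of a rejective design, whose odds are unique up to a common factor \citep{CDL1994}. In particular, units with equal $\pi_i$ have equal $p_i$.
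\end{itemize}

An \emph{extended design} is defined as in Assumption~\ref{ass:design}, but with any $p\in[0,1]^N$ for which $\Prob(\sum_iB_i=N_1)>0$. Call unit $i$ \emph{free} if $0<p_i<1$. Under an extended design, the probability that $X=x$ is proportional to
\[
\Prob\Bigl(N+\sum_iW_iB_i=N+x\Bigr)\,\Prob\Bigl(m+N_1+\sum_i(1-W_i)(1-B_i)=N+x\Bigr).
\]
So $X$ is a Bernoulli sum by (F2), and in particular so is $H_\mu$.

I also use the \emph{reflection} $(W,Z,p)\mapsto(1-W,1-Z,1-p)$. It maps extended designs to extended designs with $N_0$ assigned units, and it exchanges the two groups. It shifts $X$, $H_\mu$, $\ell$ and $u$ by the constant $N_0-m$.

\subsection{Proofs for Section~\ref{sec:lf}}

\begin{lemma}[Quadratic perturbation]\label{lem:quad}
Let $Y$ be a Bernoulli sum that takes at least three values, all at most $t$. Let $q$ be the monic quadratic with $\E q(Y)=\E[Yq(Y)]=0$, and set $\nu=\E[Y(t-Y)]/\E[t-Y]$.

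(a) $\E[q(Y)\one\{Y\ge k\}]\ge0$ for every integer $k\ge\nu+1$.

(b) If $V$ is an independent Bernoulli sum, $\E[q(Y)\one\{Y+V\ge k\}]\ge0$ for every integer $k\ge\nu+\E V+2$.
\end{lemma}

\begin{proof}
Shifting $Y$, $t$ and $k$ together, assume that $Y$ has support $\{0,\dots,d\}$ with $2\le d\le t$. Then $\nu>0$. For a polynomial $g$, write $F_g(z)=\E[g(Y)z^Y]$. The polynomial $F_1$ has $d$ negative roots, counted with multiplicity.

\textsc{Step} 1 (real roots). Multiplying $g(y)$ by $y-a$, with $a$ real, replaces $F_g$ by $zF_g'-aF_g$. On $z<0$ this equals $z|z|^a(|z|^{-a}F_g)'$, so by Rolle's theorem the number of negative roots falls by at most one.

Now let $g\ne0$ be real, of degree at most two, with $\E g(Y)=0$. It cannot vanish on the whole support, so it changes sign and is a product of real linear factors. Thus $F_g\ne0$ has at least $d-2$ negative roots, as well as the root $1$. Its degree is at most $d$ and nonreal roots come in pairs, so all its roots are real.

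\textsc{Step} 2 (two polynomials). From now on let $g(y)=(t-y)(y-\nu)$, which has mean zero. Since $F_g(1)=0$ and $F_q(1)=F_q'(1)=0$, we can define polynomials
\[
G(z)=\frac{F_g(z)}{z-1}=\sum_jG_jz^j,\qquad S(z)=\frac{F_q(z)}{(z-1)^2}=\sum_jS_jz^j .
\]
Expanding $(z^Y-1)/(z-1)$ gives
\begin{equation}\label{eq:coef}
G_j=\E[g(Y)\one\{Y>j\}],\qquad S_{k-2}-S_{k-1}=\E[q(Y)\one\{Y\ge k\}].
\end{equation}
On the support, $g$ is nonpositive below $\nu$ and nonnegative above it. Hence $G_j\ge0$ for all $j$, $G_0=t\nu\,\Prob(Y=0)>0$, and
\begin{equation}\label{eq:Gdec}
G_{j-1}-G_j=g(j)\Prob(Y=j)\ge0\qquad\text{for }j\ge\nu.
\end{equation}
By Step 1 the roots of $G$ are real, so they are negative. Also $S(1)=F_q''(1)/2=\E[q(Y)^2]/2>0$.

\textsc{Step} 3 (a mixture representation). Let $\Psi(z)=F_q(z)/F_g(z)=(z-1)S(z)/G(z)$. For real $\lambda$, the polynomial $q-\lambda g$ has mean zero. It is nonzero, because $1$ is a double root of $F_q$ and a simple root of $F_g$. By Step 1, the equation $\Psi(z)=\lambda$ has no nonreal solution. So $\operatorname{Im}\Psi$ has constant sign on the upper half-plane, and the sign is positive because $\Psi'(1)=S(1)/G(1)>0$.

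A real rational function with this property has simple poles with negative residues and grows at most linearly, with nonnegative slope. This follows by examining its argument near each pole and near infinity. Therefore
\[
\Psi(z)=c_0z+c'-\sum_{i\ge1}\frac{c_i}{z+w_i},
\]
where $c_0\ge0$, $c_i>0$, and each $-w_i<0$ is a root of $G$. Subtracting $\Psi(1)=0$ and multiplying by $G(z)/(z-1)$ yields
\begin{equation}\label{eq:mixture}
S(z)=c_0G(z)+\sum_{i\ge1}\frac{c_i}{1+w_i}\,\frac{G(z)}{z+w_i}.
\end{equation}

\textsc{Step} 4 (part (a)). Let $k\ge\nu+1$, so that $k\ge2$ and $G_{k-2}\ge G_{k-1}$ by \eqref{eq:Gdec}. Let $r_j$ be the coefficients of $G(z)/(z+w_i)$, with $r_{-1}=0$. They are log-concave by (F1), and $G_j=w_ir_j+r_{j-1}$. If $r_{k-1}>r_{k-2}$, log-concavity gives $r_{k-2}\ge r_{k-3}$, and then $G_{k-1}>G_{k-2}$, a contradiction. So $r_{k-2}\ge r_{k-1}$. By \eqref{eq:mixture}, $S_{k-2}\ge S_{k-1}$, and \eqref{eq:coef} gives (a).

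\textsc{Step} 5 (part (b)). The polynomial $\tilde F=tF_1-zF_1'$ has nonnegative coefficients, at least $d-1$ negative roots and degree at most $d$. It is therefore proportional to $\prod_j(1-\rho_j+\rho_jz)$ for some $\rho_j\in[0,1]$, and $\sum_j\rho_j=\nu$ by the definition of $\nu$. Since $F_g=z\tilde F'-\nu\tilde F$,
\[
G(z)=\sum_j\rho_j(1-\rho_j)\frac{\tilde F(z)}{1-\rho_j+\rho_jz}.
\]
Thus $G/G(1)$ generates a mixture of laws with means $\nu-\rho_j$, and its mean is at most $\nu$. Removing a factor $z+w_i$ lowers the mean further.

By \eqref{eq:mixture}, $S(z)\E z^V$ is then a nonnegative combination of generating functions of Bernoulli sums with means at most $\nu+\E V\le k-2$. By (F1), its coefficient at $k-2$ is at least its coefficient at $k-1$. By \eqref{eq:coef}, the difference between these coefficients is $\E[q(Y)\one\{Y+V\ge k\}]$.
\end{proof}

\begin{lemma}[Comparison]\label{lem:compare}
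Let $X$ be the count under an extended design, with mean $\mu\in(\ell,u)$. Let $V$ be a Bernoulli sum independent of $X$ and $H_\mu$, and let $k$ be an integer. Suppose either that $V=0$ and $k\ge\mu+1$, or that $k\ge\mu+\E V+2$. Then $\Prob(X+V\ge k)\le\Prob(H_\mu+V\ge k)$.
\end{lemma}

\begin{proof}
Let $h(x)=\Prob(V\ge k-x)$ and $h_\varepsilon(x)=h(x)+\varepsilon x^2$, with $\varepsilon>0$. Consider the problem of maximizing $\E h_\varepsilon(X)$ over extended designs with $\E X=\mu$. It suffices to show that the maximum is $\E h_\varepsilon(H_\mu)$ and to let $\varepsilon\downarrow0$.

\textsc{Step} 1 (a maximizer exists). Every extended design can be represented by a vector with $\sum_ip_i=N_1$. If the assignment is deterministic, take $p$ to be that assignment. Otherwise fewer than $N_1$ of the $p_i$ equal one and more than $N_1$ are positive, and we can rescale the odds of the free units by a common factor. On the compact set $\{p\in[0,1]^N:\sum_ip_i=N_1\}$ the conditioning event has positive probability, so the law of $X$ is continuous in $p$. Hence the maximum is attained.

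\textsc{Step} 2 ($X$ is not constant at a maximizer). Suppose $X=\mu$ almost surely, and fix an assignment with $X=\mu$. Since $\ell<\mu<u$, each of the four cells defined by $(W_i,Z_i)$ is nonempty. Give $p_i=1/2$ to one unit from each cell and fix all other assignments. In this \emph{four-unit design}, $X$ equals $\mu-1$, $\mu$, $\mu+1$ with probabilities $1/6$, $2/3$, $1/6$. The objective increases by
\[
\tfrac16\{\Prob(V=k-\mu-1)-\Prob(V=k-\mu)\}+\varepsilon/3 .
\]
This is positive by (F1), because $k-\mu-1\ge\E V$.

\textsc{Step} 3 (varying two units). Take units $i\neq j$ with $W_i=W_j$ and hold the other parameters fixed. For $r=0,1,2$, let $\gamma_r=\Prob(B_i+B_j=r)$ and
\[
L_r(x)=\Prob\Bigl(\sum_{l\ne i,j}B_l=N_1-r,\ \ \sum_{l\ne i,j}B_lW_l=x-rW_i\Bigr).
\]
The law of $X$ is proportional to the measure $\sum_r\gamma_rL_r$, which is linear in $\gamma$. A nonzero $\gamma\in\mathbb R^3$ is a positive multiple of the law of some $B_i+B_j$ exactly when $\gamma\ge0$ and $\gamma_1\ge2\sqrt{\gamma_0\gamma_2}$. Call such a vector admissible. Both units are free exactly when $\gamma_0\gamma_2>0$. Call $s\in\mathbb R^3$ \emph{neutral} if $\sum_rs_rL_r$ has zero total mass and zero first moment. Moving to an admissible vector in a neutral direction preserves the normalizing constant and the mean, and it changes the objective linearly.

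\textsc{Step} 4 (equal parameters for free units). Take a maximizer with the fewest free units. Suppose two free units in the same group have $p_i\ne p_j$. Then $\gamma_0,\gamma_2>0$ and $\gamma_1>2\sqrt{\gamma_0\gamma_2}$. Neutrality imposes two linear conditions, so there is a neutral $s\ne0$. The vectors $\gamma+\theta s$ are admissible for small $|\theta|$, so by maximality the objective is constant along this line.

The set $\mathcal K=\{v\in\mathbb R^3:v_0,v_2\ge0,\ v_1\le2\sqrt{v_0v_2}\}$ is convex and does not contain $\gamma$. Replacing $s$ by $-s$ if necessary, the half-line $\{\gamma+\theta s:\theta\ge0\}$ misses $\mathcal K$. There are two cases.

If $s_0<0$ or $s_2<0$, follow the half-line until coordinate $0$ or coordinate $2$ first vanishes. This point lies outside $\mathcal K$, so it is admissible. It gives a maximizer with fewer free units, a contradiction.

If $s_0,s_2\ge0$, the half-line can miss $\mathcal K$ only if $s_1>0$. By Step 2 the assignment is not deterministic, so at most $N_1-1$ parameters equal one and at least $N_1+1$ are positive. Hence the units other than $i$ and $j$ sum to $N_1-1$ with positive probability, and $L_1$ has positive mass. Then so does $\sum_rs_rL_r$, which contradicts neutrality.

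Thus some maximizer is \emph{two-level}, meaning that within each of the groups $\{W_i=1\}$ and $\{W_i=0\}$ all free units have the same parameter.

\textsc{Step} 5 (every unit is free). Among the two-level maximizers, take $p$ with the most free units. Both groups contain a free unit, since $X$ is not constant. Suppose some unit $j$ is not free. The reflection preserves $k-\mu$ and changes the objective by a constant, so we may assume $W_j=1$. Let $i$ be a free unit with $W_i=1$, and let $p'$ be $p$ with $p_j$ replaced by $p_i$.

Let $Y$ be the count under $p'$, with probabilities $f(y)$. Among the units with $W_l=1$, let $a$ be the number with $p_l'=1$ and $t$ the number with $p_l'>0$. Then $a\le Y\le t$ and $t-a\ge2$. Given $Y=y$, the assigned free units of this group form a uniformly chosen subset of size $y-a$ of the $t-a$ free units.

The design $p$ is the design $p'$ conditioned on $Z_j=p_j$. So the law of $X$ is proportional to $(t-y)f(y)$ if $p_j=0$, and to $(y-a)f(y)$ if $p_j=1$. Let $\nu=\E[Y(t-Y)]/\E[t-Y]$. In the first case $\mu=\nu$, and in the second $\mu\ge\E Y\ge\nu$. In both cases,
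\begin{equation}\label{eq:numu}
\nu\le\mu .
\end{equation}

If $Y$ takes only two values, then $X$ takes the same two. Changing the common odds of the free units with $W_l=1$ in $p'$ then reproduces the law of $X$. This gives a two-level maximizer with more free units, a contradiction. So $Y$ takes at least three values.

Let $q$ be as in Lemma~\ref{lem:quad}. As an orthogonal polynomial, it has both roots strictly between the extreme values of $Y$. Hence $q(a)>0$ and $q(t)>0$. The measures $L_r$ for the pair $(i,j)$ are the same under $p$ and $p'$. Computing them under $p'$ gives $L_r(y)=\kappa_rb_r(y)f(y)$, with constants $\kappa_r>0$ and
\[
b_0(y)=(t-y)(t-y-1),\quad b_1(y)=(y-a)(t-y),\quad b_2(y)=(y-a)(y-a-1).
\]
Only $b_0$ is nonzero at $a$, and only $b_2$ is nonzero at $t$, so these three quadratics are linearly independent. Write $q=\sum_rs_r\kappa_rb_r$. Evaluating at $a$ and $t$ shows that $s_0,s_2>0$. The direction $s$ is neutral, because $\sum_rs_rL_r=qf$.

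Under $p$ we have $\gamma_1>0$ and $\gamma_0\gamma_2=0$. Hence $\gamma+\theta s$ is admissible for small $\theta>0$. This move changes the objective by a positive multiple of
\[
\E[q(Y)h_\varepsilon(Y)]=\E[q(Y)\one\{Y+V\ge k\}]+\varepsilon\,\E[q(Y)^2].
\]
This is positive by Lemma~\ref{lem:quad} and \eqref{eq:numu}, which contradicts maximality. So every unit is free, and $X$ has the law of $H_\mu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
(a) Every assignment with $N_1$ assigned units has positive probability, so $\ell<\mu<u$. Lemma~\ref{lem:compare} with $V=0$ gives the upper tail. Applying it to $1-W$ gives the lower tail.

(b) By reflection, assume $\ell=0$, that is, $N_1\le N-m$. Markov's inequality gives $\PR(X\ge1)\le\mu$. For the converse, take a small $\varepsilon>0$. Give marginal probability $\mu-(m-1)\varepsilon$ to one unit with $W_i=1$, and $\varepsilon$ to the other such units. Give $(N_1-\mu)/(N-m)\in(0,1)$ to each unit with $W_i=0$. By (F3), a rejective design has these marginals. It has mean $\mu$ and $\PR(X\ge1)\ge\mu-(m-1)\varepsilon$.

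If $u\ge2$, then $\mu=\sum_{j\ge1}\Prob(H_\mu\ge j)>\Prob(H_\mu\ge1)$. So the bound in (a) fails at distance $1-\mu$ from the mean, and $\mu$ can be arbitrarily small.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sixth}]
Since $\ell<k-1<u$, there is a four-unit design with mean $k-1$, under which $X\ge k$ has probability $1/6$. Lemma~\ref{lem:compare} gives $\Prob(H_{k-1}\ge k)\ge1/6$, and this tail is strictly increasing in the mean.
\end{proof}

\subsection{Proofs for Section~\ref{sec:inference}}

\begin{proof}[Proof of Theorem~\ref{thm:test}]
(a) If $x=\ell$, both quantities equal one. Otherwise $0<m<N$ and $\mu_M>\ell$, and by \eqref{eq:mean} the constraint on the design is $\ER X\le\mu_M$. For $x=\ell+1$, Markov's inequality and Theorem~\ref{thm:tail}(b) give $Q_M=\min\{\mu_M-\ell,1\}$.

For $x\ge\ell+2$, two-weight designs with means increasing to $\mu_M$ give $Q_M\ge P_M$. If $P_M\le1/6$, Corollary~\ref{cor:sixth} gives $x\ge\mu_M+1$. For any design with mean $\mu\le\mu_M$, Theorem~\ref{thm:tail}(a) then yields $\PR(X\ge x)\le\Prob(H_\mu\ge x)\le P_M(x,c)$.

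(b) Let $k$ be the smallest value of $X$ at which the test rejects, if there is one. By (a), the rejection probability is at most $\PR(X\ge k)\le Q_M(k,m-k)=P_M(k,m-k)\le\alpha$.

(c) If the competing test rejects at $x$, its validity gives $Q_M(x,m-x)\le\alpha$. By (a), $P_M(x,m-x)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fisher}]
Let $\mu=\bar pm$.

(a) If the test can reject, let $k$ be its critical value. For $k\ge\ell+2$, Theorem~\ref{thm:test}(a) gives $\PR(X\ge k)\le\Prob(H_\mu\ge k)\le\alpha$. For $k=\ell+1$, write $H_\mu-\ell$ as a Bernoulli sum with parameters $\rho_j$. Then
\[
1-\alpha\le\Prob(H_\mu=\ell)=\prod_j(1-\rho_j)\le e^{-(\mu-\ell)},
\]
so $\PR(X\ge\ell+1)\le\mu-\ell\le-\log(1-\alpha)$.

For sharpness, fix $0<\lambda<-\log(1-\alpha)$, so that $\lambda<1$. Take $m=N_1=n$ and $N=\lceil n^2/\lambda\rceil$ with $n\to\infty$. Eventually $\ell=0$, while $\mu\to\lambda$ and
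\[
\Prob(H_\mu=0)=\prod_{j=0}^{n-1}\Bigl(1-\frac{n}{N-j}\Bigr)\to e^{-\lambda}>1-\alpha .
\]
For large $n$ the test therefore rejects whenever $X\ge1$. By Theorem~\ref{thm:tail}(b), its worst-case rejection probability is $\mu$. Now let $\lambda\uparrow-\log(1-\alpha)$.

(b) Suppose the upper critical value at level $\alpha/2$ is $\ell+1$. Then $\Prob(H_\mu=\ell)\ge1-\alpha/2>\alpha/2$, so the lower-tail test never rejects. By (a), the total rejection probability is at most $-\log(1-\alpha/2)\le\alpha$. The case in which the lower critical value is $u-1$ is symmetric. In all other cases, (a) applied to $W$ and to $1-W$ bounds each tail by $\alpha/2$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:sens}}

\begin{proof}[Proof of Theorem~\ref{thm:pred}]
(a) By Theorem~\ref{thm:test}(a), $P_M\le\alpha$ if and only if $Q_M\le\alpha$. It therefore suffices to show that $Q_M(x+1,c)\le Q_M(x,c)\le Q_M(x,c+1)$ wherever these are defined.

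Fix a design. For a set $J$ of units, let $\xi(J)=\sum_{i\in J}(\pi_i-\bar p)$, and call $J$ feasible if $\xi(J)\le\bar pN_0M$. Remove from $J$ a unit with the largest $\pi_i$. If $\xi(J)\ge0$, this does not increase $\xi$. If $\xi(J)<0$, it leaves $\xi$ nonpositive. Since $M\ge0$, feasibility is preserved. As $\xi(J^c)=-\xi(J)$, the same argument applies to adding the unit of $J^c$ with the smallest $\pi_i$. Removing a unit lowers the count by at most one, which gives the first inequality. Adding a unit does not lower the count, which gives the second.

(b) The first bound follows from (a) and Theorem~\ref{thm:test}(b). The second is the first applied to $1-W$, since $K(1-W)=-K(W)$.

(c) Suppose $\tilde x(c)<x$, where $x=\overline x_{M,\alpha}(c)$. Since $Q_M(x,c)\ge P_M(x,c)>\alpha$, there are a vector $W$ with $m=x+c$ and a design with $K(W)\le M$ for which $\PR(X\ge x)>\alpha$. On this event $m-X\le c$, so $\tilde x(m-X)\le\tilde x(c)<X$. This contradicts the validity of $\tilde x$.
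\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:complier} and~\ref{cor:ar}]
Take $W=\Delta Y(0)$. By \eqref{eq:types}, $X=T_{Y1}-A_Y$ and $m-X=T_{Y0}$. Theorem~\ref{thm:pred}(b) gives the claims about $I_Y$. The same argument with $W=\Delta D(0)$ gives those about $I_D$, and a union bound completes Corollary~\ref{cor:complier}.

If the complier effect is constant, \eqref{eq:types} gives $\Delta Y_i-\beta_C\Delta D_i=\Gamma_i$ under every assignment. Hence $X(\beta_C)=\sum_iZ_iW_i^\Gamma$, and Theorem~\ref{thm:pred}(b) gives Corollary~\ref{cor:ar}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strata}]
Replace the nonconstant $X_g$, one at a time, by independent noncentral hypergeometric variables with the same means. At each stage the total $V$ over the other strata is a Bernoulli sum, and $k\ge\ER X_g+\E V+2$. By Lemma~\ref{lem:compare}, no replacement lowers the tail probability. Raising the means to $\mu_g$ does not lower it either.

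For sharpness, take $n$ strata of two units, each with one assigned unit and one unit with $W_i=1$. Give each the mean $\rho\in(n/(n+1),1)$. Their total $V$ is binomial, and $\Prob(V=n)>\Prob(V=n-1)$. Add a stratum of four units, two of them assigned and two with $W_i=1$, with mean $\mu\in(0,1)$ and reference variable $H$. Let $k=n+1$.

By Theorem~\ref{thm:tail}(b), the supremum of the true tail probability is at least $\mu\,\Prob(V=n)$. Since $\mu=\Prob(H=1)+2\Prob(H=2)$, the reference tail is strictly smaller:
\[
\Prob(H+V\ge k)=\mu\,\Prob(V=n)-\Prob(H=2)\{\Prob(V=n)-\Prob(V=n-1)\}.
\]
The distance from $k$ to the mean is $n+1-n\rho-\mu$. It approaches $2-1/(n+1)$ as $\rho\downarrow n/(n+1)$ and $\mu\downarrow0$, and $n$ is arbitrary.
\end{proof}

\subsection{Proofs for Section~\ref{sec:limits}}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
For (a) and (b), fix a rational $\bar p$ and the marginals of $s$ special units. Give the other units the common marginal that makes $\sum_i\pi_i=N_1$, and let $N\to\infty$ with $N_1=\bar pN$. The common marginal tends to $\bar p$. By (F3), a rejective design with these marginals exists, and the odds of the other units can be set to one.

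The assignment $z$ of the special units, whose odds are $w_i$, has probability proportional to $\binom{N-s}{N_1-|z|}\prod_iw_i^{z_i}$, where $|z|=\sum_iz_i$. For fixed $j$,
\[
\binom{N-s}{N_1-j}\Big/\binom{N-s}{N_1}\to\Bigl(\frac{\bar p}{1-\bar p}\Bigr)^j .
\]
So this law is within a factor $1+o(1)$ of a product law, uniformly in the $w_i$. It therefore converges to the product law with the prescribed marginals.

(a) Let one special unit have $y_i=1$ and $\pi_i=\rho\in(\bar p,1)$. Let $n$ special units have $y_i=-1$ and $\pi_i=\bar p+(\rho-\bar p)/n$, and let all other units have $y_i=0$. Then $\sum_i(\pi_i-\bar p)y_i=0$, so $R_N=0$. For large $N$, $\mathcal E$ is the event that the first special unit is assigned and the other $n$ are not. Thus $\PC(\mathcal E)\le\bar p$, while
\[
\PR(\mathcal E)\to\rho\,\{1-\bar p-(\rho-\bar p)/n\}^n .
\]
Choose $n$ large, then $\rho$ close to one and $\bar p$ small, and finally $N$ large.

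(b) Let $\bar p=1/2$. Take $n$ special units with $y_i=0$ and $\pi_i=3/4$, and $n$ with $y_i=1$ and $\pi_i=3/8$. Let all other units have $y_i=-1$. Because $\sum_i(\pi_i-\bar p)=0$,
\[
\sum_i(\pi_i-\bar p)y_i=\sum_i(\pi_i-\bar p)(y_i+1)=\frac n4-\frac{2n}8=0 .
\]
For large $N$, $\mathcal E$ is the event that all special units are assigned. So $\PR(\mathcal E)\to(9/32)^n$ and $\PC(\mathcal E)\to4^{-n}$. The ratio tends to $(9/8)^n$, and $n$ is arbitrary.

In both constructions, all assignments in $\mathcal E$ have the same probability. The rejection probability of a test is therefore at least $\PR(\mathcal E)$ times its average over $\mathcal E$, which proves the last statement of the theorem.

(c) Let $Y$ have the population distribution of the $y_i$, centered so that $\E Y=0$. Let $q$ be the monic quadratic orthogonal to $1$ and $Y$. Since $Y$ takes at least three values, $\E[Y^2q(Y)]=\E[q(Y)^2]>0$. For small $\varepsilon\ge0$, set $\pi_i=\pi(y_i)$, where $\pi(y)=\bar p+\varepsilon(1-2\bar p)q(y)$. These marginals sum to $N_1$ and give $R_N=0$, and (F3) supplies the design.

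By the central limit theorem for rejective sampling (\citealp{Hajek1964}; see \citealp[Lemma~2]{Picchetti2026}), $N^{-1/2}\sum_iZ_iy_i$ converges to a centered normal law with variance
\begin{align*}
\sigma^2(\varepsilon)&=\min_c\E\bigl[\pi(Y)\{1-\pi(Y)\}(Y-c)^2\bigr]\\
&=\sigma^2(0)+\varepsilon(1-2\bar p)^2\,\E[q(Y)^2]+O(\varepsilon^2).
\end{align*}
Fix $\varepsilon>0$ small enough that $\sigma(\varepsilon)>\sigma(0)$. The permutation distribution is the case $\varepsilon=0$. With $\Phi$ the standard normal distribution function, the rejection probability tends to $1-\Phi\{\Phi^{-1}(1-\alpha)\,\sigma(0)/\sigma(\varepsilon)\}$, which exceeds $\alpha$ for $\alpha<1/2$.
\end{proof}

\end{document}
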